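# On-line Learning with Supporting Examples and the Price of Waiting for an Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic on-line learner loses nothing by keeping its hypothesis until it makes an error. Maass (1991) built this rule into his model for randomized learning with an oblivious environment, whereas later work on randomized proper learning has dropped it. We determine how much the rule can cost.

Suppose that a finite class of binary concepts can be learned with $M$ expected errors, using hypotheses from the class. We show that it can then be learned in this way with $M^2/2+O(M\log M)$ expected errors by an algorithm that changes its hypothesis only after errors. For some classes $M^2/2-O(M\log M)$ errors are necessary. For finite classes with $k$ labels the worst case is $\Theta(M^2+M\log k)$, provided that $\log_2k\le e^{M/4}$. If $k$ is unrestricted, it is $2^{\Theta(M)}$.

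A quadratic bound also holds for infinite binary classes if the learner knows the number $T$ of examples. In that setting we determine exactly which classes admit an error bound that does not grow with $T$.

## 1 INTRODUCTION

In on-line learning the environment fixes a target concept from a known class $\mathcal C$ and presents correctly labeled examples one at a time. The learner always holds a hypothesis. An example that contradicts the hypothesis is an *error*, and any other example *supports* it. The learner is *proper* if all its hypotheses belong to $\mathcal C$. We call it *lazy* if it never changes its hypothesis after a supporting example.

Every deterministic learner can be made lazy without increasing its worst case number of errors [L]. This is why the error bound of deterministic proper learning equals $\mathrm{LC}(\mathcal C)$, the number of counterexamples needed in learning with proper equivalence queries [A].

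Maass [M] showed that a randomized proper learner can do exponentially better if the environment is *oblivious*, that is, if it fixes the sequence of examples in advance. His algorithm GUESSING responds to an error by drawing a random concept that is consistent with all examples so far. It makes at most $\ln|\mathcal C|$ expected errors. The learners in his model may store supporting examples, but they are required to be lazy. He points out that the randomized weighted majority algorithm [LW] does not meet this requirement. The later literature on randomized proper learning ([HLM], [DG], [CM]) permits a new hypothesis at every step.

Thus there are two models, and they differ in whether the learner may *react* to a supporting example or may only *remember* it. We show that the models are not equivalent, and we determine the largest possible gap between them.

A class with $k\ge2$ labels is a set $\mathcal C$ of at least two functions from a domain $X$ to a set of size $k$. It is *binary* if $k=2$, and then we identify concepts with subsets of $X$. When we speak of a *finite* class, we take $X$ to be finite. An example is a pair $z=(x,y)$ of a point and a label. For $V\subseteq\mathcal C$ and a set $Z$ of examples, $V_Z$ consists of the concepts in $V$ that agree with all of $Z$. We write $V_z$ for $V_{\{z\}}$. A sequence of examples is *realizable* if some concept agrees with all of it.

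A deterministic learner maps each finite sequence of examples to a hypothesis. As in [M], a randomized learner $B$ is a distribution over deterministic learners, and it is lazy if these are lazy. For infinite classes we consider learners whose hypothesis after any given sequence has a discrete distribution. Let $\mathrm{Errors}(B,S)$ be the expected number of errors of $B$ on the sequence $S$. With $S$ ranging over finite realizable sequences, set

$$\text{RLC-OBL}(\mathcal C):=\inf_{B\text{ proper and lazy}}\ \sup_S\ \mathrm{Errors}(B,S),$$

$$\text{RLC-FREE}(\mathcal C):=\inf_{B\text{ proper}}\ \sup_S\ \mathrm{Errors}(B,S).$$

The first quantity is the one introduced in [M]. If $S$ is restricted to length at most $T$, we write $\text{RLC-OBL}(\mathcal C,T)$ and $\text{RLC-FREE}(\mathcal C,T)$. In that case the learner may depend on $T$.

The price of laziness is described by the function

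$$F_k(M):=\sup\{\text{RLC-OBL}(\mathcal C)\mid \mathcal C\text{ is a finite class with at most $k$ labels and }\text{RLC-FREE}(\mathcal C)\le M\}.$$

**Main Theorem.** *As $M\to\infty$:*

*(a) $F_2(M)=\tfrac12M^2\pm O(M\log M)$.*

*(b) $F_k(M)=\Theta(M^2+M\log k)$, uniformly for $1\le\log_2k\le e^{M/4}$.*

*(c) $\Omega(e^{M/2})\le\sup_kF_k(M)\le e^{M+1}$.*

We use two standard parameters. The first is the *Littlestone dimension* $d(V)$. Consider complete binary trees whose inner nodes carry points, and in which the two edges below a node carry different labels. Then $d(V)$ is the largest depth of such a tree in which every branch agrees with some concept in $V$. It equals the deterministic error bound for arbitrary hypotheses ([L], [DSBS]), which is called LC-ARB in [M]. Presenting a random branch shows that

$$\text{RLC-FREE}(\mathcal C,T)\ge\tfrac12\min\{d(\mathcal C),T\}.\tag{1}$$

For the second parameter, call a finite set $Z$ of examples an *obstruction* for $V$ if $V_Z=\emptyset$ but $V_{Z'}\ne\emptyset$ for all $Z'\subsetneq Z$. The supremum $h(\mathcal C)$ of the sizes of obstructions for $\mathcal C$ is the *hollow star number* [BHMZ]. We admit two different labels for one point as an obstruction, so that $h(\mathcal C)\ge2$.

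We write $[n]=\{1,\dots,n\}$ and $H_n=1+\frac12+\dots+\frac1n$, and we use the bounds $\ln n+\frac12\le H_n\le\ln n+1$.

Section 2 contains the upper bounds of the Main Theorem, and section 3 the lower bounds. Section 4 treats a given number of examples and infinite classes. In section 5 we compare our results and methods with earlier ones. We count only errors, and make no claims about computation time.

## 2 ERROR-BOUNDS FOR LAZY LEARNING ALGORITHMS

**Theorem 2.1.** *Let $\mathcal C$ be a finite class with $k$ labels, and let $M=\text{RLC-FREE}(\mathcal C)$. Then*

$$\text{RLC-OBL}(\mathcal C)\le(M+1)\Big(\frac M2+\ln\big((k-1)(M+2)\big)+\frac32\Big).$$

The term $M^2/2$ arises as follows. We measure a subclass by the number $m$ of errors that an unrestricted learner needs for it. In the binary case, a subclass that offers no good hypothesis can be covered by about $e^m$ subclasses of value about $m-1$. Repeating this yields about $e^{M+(M-1)+\dots+1}$ subclasses, and a lazy learner pays the logarithm of this number.

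For the precise proof, say that an example $z$ *splits* $V$ if $\emptyset\ne V_z\ne V$. Set $m(V)=0$ if $|V|=1$. For $|V|>1$ set

$$m(V):=\min_p\ \max_{z\text{ splits }V}\ \big(1-p(V_z)+m(V_z)\big),\tag{2}$$

where $p$ ranges over the distributions on $V$.

**Lemma 2.2.** *For every finite class, $m(\mathcal C)=\text{RLC-FREE}(\mathcal C)$.*

**Proof.** Let $V$ be the set of concepts that are consistent with the examples so far. A learner that draws its hypothesis from an optimal $p$ in (2) errs on the next example $z$ with probability at most $m(V)-m(V_z)$. Summing over the sequence gives $\text{RLC-FREE}(\mathcal C)\le m(\mathcal C)$.

For the converse we prove the following statement by induction on $|V|$. Let $V=\mathcal C_Z\neq\emptyset$. Then there is a random finite sequence, consistent with some concept in $V$, on which every deterministic learner with hypotheses from $\mathcal C$ makes at least $m(V)$ expected errors.

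This is trivial for $|V|=1$. Otherwise the minimax theorem, applied to (2), gives a distribution $\mu$ on the examples that split $V$ such that

$$\gamma+E_{z\sim\mu}\,m(V_z)\ge m(V),\qquad\text{where }\gamma:=\min_{c\in V}\mu\{z\mid c\notin V_z\}.$$

Set $\delta=1/(|Z|+1)$. At each step the environment presents each element of $Z$ with probability $\delta$. With the remaining probability $\delta$ it presents a draw from $\mu$.

A hypothesis outside $V$ errs with probability at least $\delta$, and a hypothesis in $V$ errs with probability at least $\delta\gamma$. The first draw $z$ from $\mu$ occurs after $1/\delta$ steps in expectation. Hence the expected number of errors up to and including this step is at least $\gamma$. The environment then continues with the sequence for $Z\cup\{z\}$. This completes the induction, and the case $Z=\emptyset$ gives the lemma. ∎

**Lemma 2.3.** *Let $V$ be a nonempty subclass of a finite class.*

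*(a) If $V_z\neq\emptyset$, then $m(V_z)\le m(V)$.*

*(b) If $z,z'$ give different labels to the same point and $V_z,V_{z'}\ne\emptyset$, then $m(V_z)+m(V_{z'})\le2m(V)-1$.*

*(c) If $V$ has an obstruction of size $h$, then $m(V)\ge H_h-1$. In particular $h\le e^{m(V)+1}$.*

**Proof.** Let $p$ be optimal in (2). Part (a) is immediate. For (b), add the inequalities that (2) gives for $z$ and $z'$, and use $p(V_z)+p(V_{z'})\le1$.

Part (c) is trivial for $h=1$. Let $Z$ be an obstruction of size $h\ge2$. By minimality every $z\in Z$ splits $V$, and $Z-\{z\}$ is an obstruction for $V_z$. The sets $V-V_z$ with $z\in Z$ cover $V$, so $1-p(V_z)\ge1/h$ for some $z\in Z$. By induction, $m(V)\ge1/h+H_{h-1}-1$. ∎

The next lemma is our source of lazy learners. It does not require the class to be finite.

**Lemma 2.4.** *Let $G$ be a set of functions on $X$, and let $q>1$. Assign a weight $w(V)\ge1$ to every nonempty $V\subseteq\mathcal C$. Assume that each such $V$ has at least one of the following properties.*

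*(i) There is some $g_V\in G$ such that $w(V_z)\le w(V)/q$ whenever $z$ contradicts $g_V$ and $V_z\ne\emptyset$.*

*(ii) $V$ is a union of nonempty subclasses, each of weight at most $w(V)/2$, whose weights sum to at most $w(V)$.*

*Then some lazy learner with hypotheses from $G$ makes at most $\frac q{q-1}\ln w(\mathcal C)$ expected errors on every realizable sequence.*

**Proof.** Since all weights are at least 1, repeated use of (ii) covers any $V$ by finitely many subclasses that have property (i) and total weight at most $w(V)$. Fix such a cover for each $V$.

We maintain a list of subclasses, starting with the cover of $\mathcal C$. When an example $z$ arrives, we remove every entry $V$ for which $z$ contradicts $g_V$. In its place we insert the cover of $V_z$, unless $V_z$ is empty. All other entries stay as they are. Entries are regarded as distinct even if they are equal as sets.

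The list depends only on the examples, and some entry always contains the target. Let $W_t\geq1$ be its total weight before step $t$. Let $p_t$ be the fraction of this weight that is removed at step $t$. By (i),

$$W_{t+1}\le W_t\big(1-(1-1/q)\,p_t\big).$$

Since $W_1\le w(\mathcal C)$, it follows that $\sum_tp_t\le\frac q{q-1}\ln w(\mathcal C)$.

The learner holds one entry $V$ and uses the hypothesis $g_V$. We arrange that at step $t$ it holds $V$ with probability $\pi_t(V):=w(V)/W_t$. Its probability of an error at step $t$ is then $p_t$.

The first entry is drawn from $\pi_1$. The learner keeps its entry until that entry is removed, which happens exactly when the learner errs. After an error at step $t$ it chooses an entry $V$ of the new list with probability

$$\big(\pi_{t+1}(V)-\pi_t(V)\big)/p_t,$$

where $\pi_t(V):=0$ for newly inserted entries. These numbers sum to 1, and they are nonnegative because $W_{t+1}\le W_t$. The entry held at step $t+1$ therefore has distribution $\pi_{t+1}$. ∎

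**Proof of Theorem 2.1.** Set

$$q=M+2,\qquad A=\ln\big((k-1)q\big)+\tfrac32,\qquad\varphi(t)=\tfrac12t^2+At,\qquad w(V)=e^{\varphi(m(V))}.$$

The function $\varphi$ is convex, and it is increasing on $[-1,\infty)$. We verify the assumption of Lemma 2.4 for $G=\mathcal C$. Fix $V$ and write $m=m(V)$. Then

$$\varphi(m)-\varphi(m-1)=m+1+\ln(k-1)+\ln q.\tag{3}$$

Call an example $z$ *cheap* if $V_z\ne\emptyset$ and $w(V_z)>w(V)/q$. If some concept in $V$ agrees with all cheap examples, then it can serve as $g_V$ in (i).

Otherwise the cheap examples contain an obstruction $Z$ for $V$. Then $V$ is the union of the nonempty classes $V_{z'}$, where $z'$ results from some $z\in Z$ by changing its label. By Lemma 2.3(c) there are at most $(k-1)e^{m+1}$ of these classes.

Consider such a pair $z,z'$, and write $m(V_z)=m-a$. We have $a\ge0$ by Lemma 2.3(a). Since $z$ is cheap, $\varphi(m)-\varphi(m-a)<\ln q$, and hence $a<1$ by (3). Lemma 2.3(b) gives $m(V_{z'})\le m-1+a$. By convexity,

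$$\varphi(m(V_{z'}))-\varphi(m-1)\le\varphi(m-1+a)-\varphi(m-1)\le\varphi(m)-\varphi(m-a)<\ln q.$$

Together with (3) this yields

$$w(V_{z'})\le\frac{w(V)}{(k-1)\,e^{m+1}}.$$

Thus (ii) holds.

Lemmas 2.2 and 2.4 now give $\text{RLC-OBL}(\mathcal C)\le\frac{M+2}{M+1}\,M\,(M/2+A)$. The theorem follows because $M(M+2)\le(M+1)^2$. ∎

Different weights give a bound in terms of the Littlestone dimension.

**Lemma 2.5.** *Let $\mathcal C$ be a class with $k$ labels, not necessarily finite, with $d=d(\mathcal C)<\infty$. Let $K\ge2$, and let $G$ be a set of functions. Assume that for every function $g\notin G$ there is a set of at most $K$ points on which no concept coincides with $g$. Then some lazy learner with hypotheses from $G$ makes at most $2d\ln((k-1)K)$ expected errors on every realizable sequence.*

**Proof.** Set $q=(k-1)K$ and $w(V)=q^{d(V)}$. For each point $x$, at most one label $y$ satisfies $d(V_{(x,y)})=d(V)$. Let $g_V(x)$ be this label if it exists, and an arbitrary label otherwise. Every example that contradicts $g_V$ then lowers the dimension.

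If $g_V\in G$, then (i) holds. Otherwise take the set of at most $K$ points for $g_V$. The class $V$ is the union of the nonempty classes $V_{(x,y)}$ with $x$ in this set and $y\ne g_V(x)$. There are at most $q$ of them, and each has weight at most $w(V)/q$. Hence (ii) holds, and Lemma 2.4 applies. ∎

**Theorem 2.6.** *For every finite class $\mathcal C$ with $k$ labels, with $d=d(\mathcal C)$ and $\ell=\mathrm{LC}(\mathcal C)$,*

$$\max\{d/2,\ H_{\ell+1}-1\}\ \le\ \text{RLC-FREE}(\mathcal C)\ \le\ \text{RLC-OBL}(\mathcal C)\ \le\ 2d\ln\big((k-1)(\ell+1)\big).$$

**Proof.** We first recall that an obstruction $Z$ for $V$ has size at most $\mathrm{LC}(V)+1$. Indeed, an adversary can answer any hypothesis from $V$ with an element of $Z$, and its first $|Z|-1$ answers are consistent with some concept in $V$.

The graph of any function $g\notin\mathcal C$ contains an obstruction for $\mathcal C$. Hence Lemma 2.5, with $G=\mathcal C$ and $K=\ell+1$, gives the upper bound. The lower bound $d/2$ is (1).

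It remains to prove $m(V)\ge H_{\mathrm{LC}(V)+1}-1$, which we do by induction on $|V|$. Let $|V|>1$ and $n=\mathrm{LC}(V)$. Every $c\in V$ is contradicted by some $z$ with $V_z\ne\emptyset$ and $\mathrm{LC}(V_z)\ge n-1$. Otherwise a learner that starts with $c$ would need fewer than $n$ counterexamples.

These examples therefore contain an obstruction for $V$, and its size is at most $n+1$. For the optimal $p$ in (2), one of its elements $z$ satisfies $1-p(V_z)\ge1/(n+1)$. Thus $m(V)\ge\frac1{n+1}+H_n-1$. ∎

**Corollary 2.7.** *For every finite class, $\text{RLC-OBL}(\mathcal C)\le\mathrm{LC}(\mathcal C)\le e^{\text{RLC-FREE}(\mathcal C)+1}$.* ∎

Theorem 2.1 and Corollary 2.7 give all upper bounds of the Main Theorem.

## 3 THE POWER OF REACTING TO SUPPORTING EXAMPLES

**Theorem 3.1.** *For all integers $D\ge1$, $N\ge2$ and $n_1,\dots,n_D\ge1$ there is a finite binary class $\mathcal C$ with $d(\mathcal C)\le D$ such that*

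$$\text{RLC-FREE}(\mathcal C)\le\max_{i\le D}\big(i+H_{n_iN}\big)+\frac1N\sum_{i=1}^DH_{n_i},\tag{4}$$

$$\text{RLC-OBL}(\mathcal C,T)\ge\sum_{i=1}^D(H_{n_i}-1)\qquad\text{for all }T\ge N\sum_{i=1}^Dn_i^2.\tag{5}$$

**Proof.** The construction rests on the following observation. Suppose that the learner has to occupy a point in a grid, and that the environment labels one row after another as negative. The first example from the learner's row almost certainly supports its hypothesis, but it is also a warning. An unrestricted learner moves to another row, while a lazy learner has to stay until it is hit.

*The class.* A *node of level $i$*, for $1\le i\le D$, is a sequence $v\in[n_1]\times\dots\times[n_{i-1}]$. Its *block* is $B_v=\{v\}\times[n_i]\times[N]$, and the $j$-th *row* of this block is $\{v\}\times\{j\}\times[N]$. The domain $X$ is the union of all blocks. Let $X_u$ be the union of the blocks $B_v$ for which $u$ is a prefix of $v$, including $v=u$.

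For the empty sequence $v$ set $P_v=\emptyset$. For a node $vj$, let $P_{vj}$ be the union of $P_v$ and the $j$-th row of $B_v$. Define

$$c_x:=P_v\cup\{x\}\quad\text{for }x\in B_v,\qquad\qquad\mathcal C:=\{c_x\mid x\in X\}.$$

We use two immediate consequences of the definition.

(F1) If $c_{x'}$ contains a point $x$ in the $j$-th row of $B_v$, then $x'=x$ or $x'\in X_{vj}$. The second case requires that $v$ has level less than $D$.

(F2) If $x\in X_u$, then $c_x$ coincides with $P_u$ outside $X_u$, and $c_x\cap B_u$ is a nonempty subset of one row. It is the whole row unless $x\in B_u$.

*Proof of (5).* We describe a random sequence with $D$ phases. Phase $i$ takes place at a node $u$ of level $i$, starting with the empty sequence. Choose a uniformly random permutation $\sigma$ of $[n_i]$. For $s=1,\dots,n_i-1$ present the following *segment*:

- if $i>1$, two positive examples from the row of $P_u$ that lies in the block of the parent of $u$;
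- all points in the rows $\sigma(1),\dots,\sigma(s)$ of $B_u$, as negative examples.

If $i<D$, the next phase takes place at the child $u\sigma(n_i)$. The whole sequence is consistent with $c_x$ for any $x$ in the row that remains in phase $D$. Each segment of phase $i$ has length at most $n_iN$, so the total length is at most $N\sum_in_i^2$.

Consider the learner's hypothesis $c_x$ at the start of segment $s$ of phase $i$. If $x\notin X_u$, then by (F1) it contradicts one of the two positive examples. If $x\in X_u$, then by (F2) it meets some row $j$ of $B_u$. Either $j$ is among $\sigma(1),\dots,\sigma(s-1)$, or $\sigma(s)=j$ with conditional probability $1/(n_i-s+1)$.

A lazy learner errs at least once in every segment that contradicts the hypothesis with which it enters the segment. Hence phase $i$ causes at least $\sum_{s<n_i}1/(n_i-s+1)=H_{n_i}-1$ expected errors. The random sequence is independent of the learner's coins, so (5) follows by averaging.

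*Proof of (4).* As soon as only one concept is consistent with the examples, the learner uses it forever. We then say that the target is *identified*.

Until then the learner keeps a node $u$, initially the empty sequence. Suppose that a positive example in $X_u$ arrives, say in row $j$ of $B_v$. If $v$ has level $D$, the target is identified by (F1). Otherwise the learner sets $u:=vj$. By (F1) this maintains the following invariant:

> No positive example in $X_u$ has been seen, and all consistent concepts, with at most one exception, have the form $c_x$ with $x\in X_u$.

A row is *untouched* if none of its points has occurred as an example. At each step the learner uses $c_x$ for a freshly drawn $x\in B_u$, as follows.

- *Mode 1.* If $B_u$ has untouched rows, then $x$ is uniform on their union.
- *Mode 2.* Otherwise $x$ is uniform on the points of $B_u$ that have not yet occurred.

In mode 2 such points exist by (F2) and the invariant, because at least two concepts are still consistent.

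Fix a realizable sequence. The nodes and modes are determined by this sequence, and do not depend on the coins. There are three kinds of examples that can cause an error.

1. An example outside $X_u$ that contradicts $P_u$. By (F2) and the invariant, it identifies the target.
2. A positive example in $X_u$. It raises the level of $u$ or identifies the target.
3. A negative example in $B_u$.

Let $i^*$ be the last level at which the learner draws a hypothesis. There are at most $i^*$ errors of the first two kinds.

Consider an example of the third kind in mode 1, when $r$ rows are untouched. It can cause an error only if it lies in one of these rows. In that case the probability of an error is $1/(rN)$, and $r$ decreases. At level $i$ these probabilities sum to at most $H_{n_i}/N$.

In mode 2 every row of $B_u$ contains a negative example. By (F2), every consistent $c_x$ with $x\in X_u$ then has $x\in B_u$. Hence any positive example in $X_u$ identifies the target, so mode 2 occurs only at level $i^*$. If $s$ points of $B_u$ have not yet occurred, a new negative example in $B_u$ causes an error with probability $1/s$, and $s$ decreases. These probabilities sum to at most $H_{n_{i^*}N}$. This proves (4).

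Finally, replace the hypothesis $c_x$ by $P_u$. The resulting deterministic improper learner makes only errors of the first two kinds. Hence $d(\mathcal C)\le D$. ∎

**Corollary 3.2.** $F_2(M)\ge\frac12M^2-O(M\log M)$.

**Proof.** For $D\ge3$ take $n_i=\lceil e^{D-i}\rceil$ and $N=D^2$. Then

$$D-i+\tfrac12\le H_{n_i}\le D-i+2,\qquad H_{n_iN}\le D-i+2+2\ln D.$$

In particular $\sum_iH_{n_i}\le D(D+3)/2\le N$. Theorem 3.1 gives

$$\text{RLC-FREE}(\mathcal C)\le D+2\ln D+3,\qquad\text{RLC-OBL}(\mathcal C)\ge\tfrac12D^2-D.$$

Choose $D=\lfloor M-2\ln M-3\rfloor$. ∎

With more labels, the learner can heed many more warnings for each error that it makes.

**Theorem 3.3.** *For all integers $r,\ell\ge1$ there is a finite class $\mathcal C$ with at most $r2^{\ell+1}$ labels such that*

$$\text{RLC-FREE}(\mathcal C)\le r+2+2\ln(r\ell+1),\qquad\text{RLC-OBL}(\mathcal C)\ge r\ell/2.$$

**Proof.** Set $D=r\ell$. Two binary strings are *comparable* if one is a prefix of the other. The points are the pairs $(s,b)$, where $s$ is a binary string with $1\le|s|\le D$ and $b\in[D]$. There is a concept $c_{v,a}$ for every binary string $v$ with $|v|\le D$ and every $a\in[D]$.

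Set $c_{v,a}(s,b)=0$ if $s$ is a prefix of $v$, or if $v$ is a proper prefix of $s$ and $b\ne a$. In all other cases let $t<|s|$ be the length of the longest common prefix of $v$ and $s$. Let $i=\lfloor t/\ell\rfloor$ and $j=\min\{|v|,(i+1)\ell\}$, and set

$$c_{v,a}(s,b)=(i,\ v_{i\ell+1}\cdots v_j).$$

Since $0\le i<r$, there are at most $r2^{\ell+1}$ labels. A nonzero label, together with $s$, reveals the prefix $v'=v_1\cdots v_j$ of $v$.

*The lower bound.* Choose $v^*\in\{0,1\}^D$ uniformly. For $t=1,\dots,D$ present the segment $\{v^*_1\cdots v^*_t\}\times[D]$ with label 0. This sequence is consistent with $c_{v^*,1}$.

A hypothesis $c_{v,a}$ vanishes on all of $\{s\}\times[D]$ only if $s$ is a prefix of $v$. Hence each segment contradicts the hypothesis held at its start with conditional probability at least $1/2$. A lazy learner therefore makes at least $D/2$ expected errors.

*The upper bound.* Let $v$ be the string of the target. In a first stage the learner keeps a string $u$, initially empty, that is known to be comparable with $v$. At each step it uses $c_{u,a}$ for a fresh uniform $a\in[D]$. Let $(s,b)$ be the next point.

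Suppose that its label is 0, so that $v$ is comparable with $s$.

- If $s$ is a prefix of $u$, there is no error.
- If $u$ is a proper prefix of $s$, the probability of an error is $1/D$. The learner sets $u:=s$. This happens at most $D$ times.
- If $s$ and $u$ are incomparable, then $v$ is a prefix of $u$. The stage ends.

Suppose instead that the label is nonzero, with $t,i,v'$ as above. If $|v'|<(i+1)\ell$, then $v=v'$ and the stage ends. Otherwise $|v'|=(i+1)\ell>t$, so $s$ and $v'$ first differ at position $t+1$. Moreover $v'$ is comparable with $u$.

- If $v'$ is a prefix of $u$, then $c_{u,a}$ gives $(s,b)$ the same label as the target. There is no error.
- If $u$ is a proper prefix of $v'$, the learner sets $u:=v'$. This raises $|u|$ to a positive multiple of $\ell$, so it happens at most $r$ times.

Including its last step, the first stage costs at most $1+r+1$ expected errors. If it ends, at most $D+1$ strings remain possible for $v$, and hence at most $(D+1)D$ concepts. By Theorem 2.1 of [M], GUESSING on these concepts makes at most $\ln((D+1)D)\le2\ln(D+1)$ further expected errors. ∎

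**Proof of the Main Theorem.** The upper bounds were proved in section 2. Corollary 3.2 gives the lower bound in (a), and also the one in (b) if $\log_2k\le M$.

If $M<\log_2k\le e^{M/4}$, apply Theorem 3.3 with $r=\lfloor M/4\rfloor$ and $\ell=\lfloor\frac12\log_2k\rfloor$. For large $M$ the class has at most $(M/2)\sqrt k\le k$ labels, and

$$\text{RLC-FREE}(\mathcal C)\le M/4+2+2\ln(Me^{M/4})\le M.$$

It satisfies $\text{RLC-OBL}(\mathcal C)=\Omega(M\log k)$, which completes (b). For (c) take $r=1$ and $\ell=\lfloor e^{(M-3)/2}\rfloor-1$. ∎

**Remark 3.4.** Theorem 2.1 depends on the fact that every permitted hypothesis is also a possible target. Take the class of Theorem 3.1 with $D=2$, $n_1=N=n$ and $n_2=1$ as the class of hypotheses. As targets admit only one concept $c_x$ from each block of level 2.

The unrestricted learner then never enters mode 2 at level 1, and its first positive example identifies the target. It makes at most 2 expected errors. Phase 1 of the lower bound still forces $H_n-1$ errors on a lazy learner. Thus the gap is unbounded if the class of hypotheses may be larger than the class of targets.

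## 4 ERROR-BOUNDS FOR A GIVEN NUMBER OF EXAMPLES

In this section $\mathcal C$ is a binary class over an arbitrary domain.

**Theorem 4.1.** *For every binary class $\mathcal C$ and every $T\geq 1$,*

$$\text{RLC-OBL}(\mathcal C,T)\le48\,\big(\text{RLC-FREE}(\mathcal C,T)+2\big)^2.$$

**Theorem 4.2.** *Let $\mathcal C$ be a binary class with $d=d(\mathcal C)$ and $h=h(\mathcal C)$. Let $R(T)$ be either $\text{RLC-FREE}(\mathcal C,T)$ or $\text{RLC-OBL}(\mathcal C,T)$.*

*(a) If $d<\infty$ and $h<\infty$, then $R(T)\le4d\ln h+1$ for all $T$.*

*(b) If $d<\infty$ and $h=\infty$, then $R(T)=O(d\log T)$ for all $T\ge2$, and $R(T)=\Omega(\log T)$ for infinitely many $T$.*

*(c) If $d=\infty$, then $T/2\le R(T)\le T$ for all $T$.*

We use two published results. The first is the minimax theorem of Hanneke, Livni and Moran [HLM]. It concerns zero-sum games with payoffs in $\{0,1\}$ whose rows form a class of finite Littlestone dimension. For such games, $\inf\sup=\sup\inf$ over finitely supported mixed strategies.

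The second is the bound $\text{RLC-FREE}(\mathcal C,T)=O(d(\mathcal C)\log T)$ for $T\ge2$, due to Chase and Mehalel [CM]. We need it only for the upper bound in Theorem 4.2(b).

**Lemma 4.3.** *For every proper learner $B$ there is a lazy proper learner whose expected number of errors, on any sequence, is at most the expected number of errors plus hypothesis changes of $B$.*

**Proof.** The lazy learner simulates $B$. At the start, and after each of its own errors, it adopts the hypothesis that $B$ will use in the next step. Let $t_1<t_2<\cdots$ be the steps at which it errs, and set $t_0=0$. For each $i$, either $B$ changes its hypothesis between steps $t_{i-1}+1$ and $t_i$, or $B$ errs at step $t_i$. ∎

Call a finitely supported distribution $\mu$ on examples *$\varepsilon$-hard* if every concept in $\mathcal C$ contradicts a draw from $\mu$ with probability at least $\varepsilon$.

**Lemma 4.4.** *Let $d=d(\mathcal C)<\infty$, $\eta>0$ and $K\ge2$. Assume that the support of every $\frac\eta{2T}$-hard distribution contains an obstruction for $\mathcal C$ of size at most $K$. Then*

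$$\text{RLC-OBL}(\mathcal C,T)\le4d\ln K+\eta.$$

**Proof.** Let $G$ consist of the functions $g$ for which some finitely supported distribution $p_g$ on $\mathcal C$ satisfies $p_g\{c\mid c(x)\ne g(x)\}\le\eta/T$ for all $x$.

Let $g\notin G$. The class $\{c\triangle g\mid c\in\mathcal C\}$ has Littlestone dimension $d$. Hence the minimax theorem gives an $\frac\eta{2T}$-hard distribution on examples of the form $(x,g(x))$. By assumption there is then a set of at most $K$ points on which no concept coincides with $g$.

Lemma 2.5 therefore yields a lazy learner $B_0$ with hypotheses from $G$ and at most $2d\ln K$ expected errors. Define a proper learner $B$ as follows. At the start, and after each error of $B_0$, it draws a concept from $p_g$, where $g$ is the new hypothesis of $B_0$. It keeps this concept until $B_0$ errs again.

The sequence is fixed in advance, and $B_0$ does not see these draws. So at each step the predictions of $B$ and $B_0$ differ with probability at most $\eta/T$. In expectation, $B$ makes at most $2d\ln K+\eta$ errors and at most $2d\ln K$ changes. Now apply Lemma 4.3. ∎

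**Lemma 4.5.** *(a) Let $\mu$ be $\varepsilon$-hard, and let $t\le T$. If $t$ independent draws from $\mu$ are realizable with probability at least $1/2$, then $\text{RLC-FREE}(\mathcal C,T)\ge\varepsilon t/2-1$.*

*(b) Let $L$ be a positive integer. If $\mathcal C$ has an obstruction of size $n$ with $2\cdot4^L\le n\le T/L$, then $\text{RLC-FREE}(\mathcal C,T)\ge L/2-1$.*

**Proof.** (a) Draw from $\mu$ until the sequence has length $t$ or ceases to be realizable. The expected number of draws is at least $t/2$, and each causes an error with conditional probability at least $\varepsilon$. If the final sequence is not realizable, delete its last example. This removes at most one error.

(b) The uniform distribution on the obstruction is $\frac1n$-hard. Let $U$ be the number of its elements that are missed by $nL$ independent draws. The draws are realizable if $U>0$. We have

$$E\,U=n(1-1/n)^{nL}\ge n4^{-L}\ge2.$$

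Since $1-2/n\le(1-1/n)^2$, the events of missing two given elements have nonpositive covariance. Hence $\mathrm{Var}\,U\le E\,U$, and Chebyshev's inequality gives $\Pr[U=0]\le1/2$. Now apply (a). ∎

**Proof of Theorem 4.1.** Set $M=\text{RLC-FREE}(\mathcal C,T)$ and $L=\lceil2M\rceil+3$. Then $L/2-1>M$ and $L\le2(M+2)$. It suffices to prove the bound $12L^2$, which is trivial if $T\le4L^2$. So assume that $T>4L^2$. Then (1) gives $d(\mathcal C)\le2M\le L$.

We apply Lemma 4.4 with $\eta=4L^2$ and $K=2\cdot4^L$. Let $\mu$ be $\varepsilon$-hard for $\varepsilon=2L^2/T$. Set $t=\lceil T/(2L)\rceil$, so that $t\le T/L$ and $\varepsilon t\ge L$.

By Lemma 4.5(a), $t$ draws from $\mu$ cannot always be realizable. Hence the support of $\mu$ contains an obstruction of size at most $T/L$. By Lemma 4.5(b), its size is less than $K$. Since $\ln K\le2L$, Lemma 4.4 gives the bound $8L^2+4L^2$. ∎

**Proof of Theorem 4.2.** For $\varepsilon>0$, the support of an $\varepsilon$-hard distribution is finite and not realizable. It therefore contains an obstruction. Lemma 4.4 with $\eta=1$ and $K=h$ gives (a). Part (c) follows from (1).

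For the upper bound in (b), define $M$ and $L$ as in the preceding proof. Let $\mu$ be $\frac LT$-hard. By Lemma 4.5(a) with $t=T$, its support contains an obstruction of size at most $T$. Lemma 4.4 with $\eta=2L$ and $K=T$ gives

$$\text{RLC-OBL}(\mathcal C,T)\le4d\ln T+2L.$$

By [CM], $L=O(d\log T)$.

For the lower bound in (b), take obstructions of arbitrarily large size $n$. Apply Lemma 4.5(b) with $L=\lfloor\log_4(n/2)\rfloor$ and $T=nL$. Here $L=\Theta(\log T)$. ∎

**Remark 4.6.**

(a) The quadratic growth in Theorem 4.1 is necessary, and a gap appears already for short sequences. Given $D$ and $T\ge8D$, apply Theorem 3.1 with $n_i=N=\lfloor(T/D)^{1/3}\rfloor$. The class has Littlestone dimension at most $D$, and

$$\text{RLC-FREE}(\mathcal C)=O\big(D+\log(T/D)\big),\qquad\text{RLC-OBL}(\mathcal C,T)=\Omega\big(D\log(T/D)\big).$$

(b) For infinite classes the lazy learner must be allowed to depend on $T$. Consider the singletons over $\mathbf N$. An unrestricted learner can choose uniformly among $2^t$ singletons at step $t$, until it sees the positive example. It makes at most 2 expected errors on every realizable sequence.

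For a fixed lazy learner, extend any finite sequence of negative examples by finitely many further negative examples that contradict its current hypothesis with probability at least $1/2$. The sequence remains realizable, and this can be repeated. Hence $\text{RLC-OBL}=\infty$ for this class.

(c) By Lemma 4.3, our lower bounds also apply to the sum of errors and changes of an arbitrary proper learner. For the classes of Corollary 3.2, a proper learner with error bound $O(M)$ must make $(\frac12-o(1))M^2$ expected changes on some sequence. All but $O(M)$ of them follow supporting examples.

## 5 COMPARISONS WITH EARLIER RESULTS AND METHODS

For finite binary classes, [M] proves $d/2\le\text{RLC-OBL}\le\min\{\ln|\mathcal C|,\mathrm{LC}\}$, where the lower bound is due to Littlestone. Theorem 2.6 shows that the two deterministic quantities $d$ and LC determine both randomized quantities up to a square: they lie between $\Omega(d+\log\mathrm{LC})$ and $O(d\log(\mathrm{LC}+1))$. The lower bound $H_{\mathrm{LC}+1}-1$ is attained by the singletons, for which it equals the error bound of GUESSING computed in [M].

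The inequality $h\le\mathrm{LC}+1$ goes back to the work of Balcázar, Castro, Guijarro and Simon [BCGS] on the strong consistency dimension. Hanneke, Livni and Moran [HLM] proved $\mathrm{LC}=O(dh\log h)$. Since $h$ can be exponential in RLC-FREE, the route through deterministic learning gives only an exponential bound on RLC-OBL in terms of RLC-FREE. We know of no earlier polynomial bound, and of no earlier separation of the two models.

For unrestricted proper learners, Daskalakis and Golowich [DG] obtained $O(d\log^6T)$ expected errors. Chase and Mehalel [CM] improved this to $O(d\log T)$ and showed that it is optimal for some classes. Theorem 4.2 identifies the classes of finite dimension for which logarithmic growth in $T$ cannot be avoided. It also shows that the bound of [CM] can be attained by a lazy learner. Hence worst case bounds in terms of $d$ and $T$ do not reveal the price of laziness. It becomes visible when the two models are compared on the same class.

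Several ingredients of our proofs have earlier sources.

- The function $g_V$ in Lemma 2.5 is the hypothesis of Littlestone's standard optimal algorithm [L].
- Splitting a class along examples that show this hypothesis to be unavailable is an idea of Chase and Freitag [CF]. Weighted lists of subclasses are used in [HLM].
- The alternative between approximating this hypothesis by a distribution and splitting the class, on which Lemma 4.4 rests, is from [CM]. Lemma 4.5(b) extends their lower bound for singletons to arbitrary obstructions.
- The lazy sampling in Lemma 2.4 is a version of the "shrinking dartboard" of Geulen, Vöcking and Winkler [GVW].
- Recursion (2) is a proper analogue of the recursion for the randomized Littlestone dimension [FHMM].

The new step in Theorem 2.1 is to weight a subclass by the exponential of a quadratic function of its own optimal error bound. This bound controls both the number of parts in a split and the progress made in each part. The classes of section 3 are, to our knowledge, also new.

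Some questions remain open. We have not determined the second order term of $F_2(M)$, nor the best constant in Theorem 4.1. For unrestricted labels, our bounds on the exponent differ by a factor of 2. Finally, for finite binary classes we do not know whether polynomially many hypothesis changes in $M=\text{RLC-FREE}(\mathcal C)$ always suffice to achieve $O(M)$ errors. By Remark 4.6(c), quadratically many can be necessary.
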